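# A Short Convergence Proof for Generalized Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Bradley-Terry model estimates the skill of individuals from games between teams. Huang, Weng, and Lin (2006) fit it by a cyclic fixed-point algorithm, and their main theorem says that every limit point of the algorithm is stationary. Their proof rests on two nested upper bounds for the negative log-likelihood. This paper gives a self-contained proof that needs no such bounds. The updated skill is a nondecreasing function of the current one, so an update cannot pass a zero of the partial derivative, and the whole step goes downhill. No surrogate function, latent variable, or convexity inequality is used. The proof works under a weaker assumption than the original one. We also recover the known cases of global convergence and treat a recently proposed variant of the algorithm.

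**Keywords:** Bradley-Terry model, Team comparisons, Fixed-point iteration, Convergence

## 1. Introduction

In the model of Bradley and Terry (1952), each of $k$ individuals has a skill $p_s>0$, and

$$P(s \text{ beats } j)=\frac{p_s}{p_s+p_j}.$$

The maximum likelihood estimate can be computed by an iteration of Zermelo (1929). Convergence proofs are in, for example, Ford (1957), Hunter (2004), and Newman (2023). Han et al. (2026) study local rates.

Motivated by multi-class probability estimates, Huang et al. (2006) extended the model and the iteration to games between teams. The negative log-likelihood need not be convex. Their main result (their Theorem 3) is that, under a connectivity assumption, all limit points of the iteration are stationary.

The central difficulty is to show that an update decreases the objective. Huang et al. observe that the update starts in a descent direction. Since this controls only a small step, they then construct two majorizing functions to handle the full step. We show that their first observation is enough once one notices that the update is monotone in the variable being updated.

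Section 2 describes the algorithm and this monotonicity, and compares the argument with earlier ones. Section 3 states the convergence results, Section 4 gives an extension, and Section 5 concludes. Results 1–4 are numbered as in Huang et al. (2006). **The complete proof of the main theorem consists of Appendices A–C**, which use only elementary calculus and no cited result.

## 2. Generalized Bradley-Terry Model

Let $k\ge2$. In the $i$th series of games, two disjoint nonempty teams $I_i^+,I_i^-\subset\{1,\dots,k\}$ win $r_i\ge0$ and $r_i'\ge0$ times, respectively. These numbers need not be integers. Put $I_i=I_i^+\cup I_i^-$.

To treat both sides alike, we record the triple $(I_i^+,I_i,r_i)$ if $r_i>0$, and the triple $(I_i^-,I_i,r_i')$ if $r_i'>0$. Each recorded triple is called a *result* and is written $(W_e,G_e,\rho_e)$. Thus $W_e$ is the winning team, $G_e\supset W_e$ is the set of participants, and $\rho_e>0$.

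The skill of a set $S$ is $p(S)=\sum_{j\in S}p_j$, and $W_e$ wins with probability $p(W_e)/p(G_e)$. The estimation problem is

$$\min_{\mathbf p}\quad l(\mathbf p)=\sum_e\rho_e\log\frac{p(G_e)}{p(W_e)}\qquad\text{subject to}\quad \sum_{j=1}^k p_j=1,\quad p_j\ge0. \tag{1}$$

Every term of $l$ is nonnegative and is unchanged when $\mathbf p$ is rescaled. Let $\Delta$ be the set of feasible points with all components positive.

### 2.1 The Algorithm and Its Descent Property

For positive $\mathbf p$ and an individual $s$ who belongs to some winning team, define the positive quantities

$$A_s(\mathbf p)=\sum_{e:\,s\in W_e}\frac{\rho_e\,p_s}{p(W_e)},\qquad B_s(\mathbf p)=\sum_{e:\,s\in G_e}\frac{\rho_e}{p(G_e)},\qquad T_s(\mathbf p)=\frac{A_s(\mathbf p)}{B_s(\mathbf p)}. \tag{2}$$

Writing $\partial_s=\partial/\partial p_s$, we have

$$\partial_s l=B_s-\frac{A_s}{p_s}=\frac{B_s}{p_s}\,(p_s-T_s). \tag{3}$$

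In this notation, Algorithm 2 of Huang et al. (2006) reads as follows.

**Algorithm 1**

1. Choose $\mathbf p^0\in\Delta$.
2. For $t=0,1,\dots$, let $s=(t\bmod k)+1$. Replace the $s$th component of $\mathbf p^t$ by $T_s(\mathbf p^t)$ and normalize to obtain $\mathbf p^{t+1}\in\Delta$.

The original allows any positive starting vector and stops if $\nabla l=\mathbf 0$. Neither difference matters. Since $T_s(\alpha\mathbf p)=\alpha T_s(\mathbf p)$, normalizing $\mathbf p^0$ changes no later iterate. By (3), the sequence stays constant once the gradient vanishes.

The key observation can be read from (2). When $p_s$ grows and the other components are fixed, $A_s$ does not decrease and $B_s$ decreases. Hence *$T_s$ is nondecreasing in $p_s$*. A nondecreasing map cannot carry a point across one of its fixed points, and by (3) these are the zeros of $\partial_s l$.

**Theorem 1** *Let $\mathbf p$ be positive, let $s$ belong to some winning team, and let $\mathbf p'$ be $\mathbf p$ with $p_s$ replaced by $T_s(\mathbf p)$. If $\partial_s l(\mathbf p)=0$, then $\mathbf p'=\mathbf p$. Otherwise $l(\mathbf p')<l(\mathbf p)$.*

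Appendix A contains the proof.

### 2.2 Other Proofs of Descent

The proofs known to us that cover winning teams with several members use majorization or its EM form. Following the approach of Hunter (2004), Huang et al. (2006) proceed in three stages:

1. They bound $\log p(G_e)$ by a tangent line to obtain a first surrogate.
2. They apply Jensen's inequality to $\log p(W_e)$, with weights chosen from the current iterate, to obtain a second surrogate.
3. They show that the second surrogate is strictly convex and is minimized by the update.

Caron and Doucet (2012) derive the simultaneous version of the update as an EM step, using two families of latent variables. Surrogates also underlie the analyses of related iterations by Zhang and Yin (2019) and Hood and Schein (2026). The short proof of Newman (2023) uses tangent bounds for the logarithm and concerns games between individuals. Appendix A needs none of the three stages, and it introduces no function beyond the objective and the update.

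Following the sign of the derivative along a step is an old idea. As we recall them, the proofs of Ford (1957) and Davidson (1970) for games between individuals do this, using the monotonicity of $p_s\,\partial_s l$ in $p_s$. That property is lost for teams. If $s$ wins with teammates of total skill $c>0$ against opponents of total skill $d>0$, the contribution to $p_s\,\partial_s l$ is

$$-\frac{\rho_e\,d\,p_s}{(p_s+c)(p_s+c+d)},$$

which is negative and tends to zero at both ends of $(0,\infty)$. We use the monotonicity of $T_s$ instead, which survives. The fact that an increasing map does not cross its fixed points is standard; Barazandeh and Razaviyayn (2018), for example, use it for a one-dimensional EM iteration.

## 3. Convergence of Algorithm 1

The iterates are bounded, so they have limit points, meaning limits of subsequences. These are the "convergent points" of Huang et al. (2006). To keep them away from the boundary, we use a team version of the partition condition of Ford (1957).

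**Assumption 1** *For every nonempty proper subset $Z$ of $\{1,\dots,k\}$, there is a result $e$ with $W_e\subset Z$ and $G_e\not\subset Z$.*

Taking $Z=\{s\}$ shows that every individual has won alone, so Algorithm 1 is well defined.

Huang et al. (2006) assume that for all $s\ne j$ there is a chain of results $e_0,\dots,e_n$ with

$$W_{e_0}=\{s\},\qquad W_{e_h}\subset G_{e_{h-1}}\quad(1\le h\le n),\qquad j\in G_{e_n}\setminus W_{e_n},$$

all won by the "$+$" side or all won by the "$-$" side. This implies Assumption 1: choose $s\in Z$ and $j\notin Z$, and take the first result in the chain whose participants are not all in $Z$. The theorems below therefore apply whenever theirs do.

The converse fails. Let $k=4$, and suppose that 1 beats 2, that 1 beats 3, that each of 2, 3, 4 beats 1, and that $\{2,3\}$ beats 4. Assumption 1 holds, but no chain leads from 1 to 4.

**Lemma 2** *Under Assumption 1, every limit point of Algorithm 1 lies in $\Delta$.*

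Appendix B gives the proof. As in Ford (1957) and Huang et al. (2006), the reason is that a zero skill would make an observed result impossible. We can now state the main theorem.

**Theorem 3** *Under Assumption 1, every limit point $\mathbf p^*$ of Algorithm 1 satisfies*

$$0<p_s^*<1\quad\text{and}\quad\partial_s l(\mathbf p^*)=0,\qquad s=1,\dots,k.$$

*In particular, $\mathbf p^*$ is a stationary (Karush-Kuhn-Tucker) point of (1), with all multipliers zero.*

The proof, in Appendix C, is the usual Lyapunov argument (Zangwill, 1969; Hunter, 2004). Applying it to a whole sweep of $k$ updates avoids following limits through the intermediate iterates.

In two cases the entire sequence converges to the maximum likelihood estimate.

**Theorem 4** *Suppose that Assumption 1 holds and that either*

1. *$|W_e|=1$ for all $e$, or*
2. *$|G_e|=k$ for all $e$.*

*Then (1) has exactly one global minimizer, and Algorithm 1 converges to it from every starting point.*

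Case 1 includes the original Bradley-Terry model, for which Huang et al. (2006) appeal to Hunter (2004). Case 2 includes "one-against-the rest" classification. Appendix D proves both directly.

## 4. An Extension: A Newman-type Update

This section is not needed for the results above. Coyette et al. (2026) adapt the faster iteration of Newman (2023) to problem (1) and leave convergence proofs to future work. Their update replaces $T_s$ by $\tilde A_s/\tilde B_s$, where $L_e=G_e\setminus W_e$ is the losing team and

$$\tilde A_s(\mathbf p)=\sum_{e:\,s\in W_e}\frac{\rho_e\,p_s\,p(L_e)}{p(W_e)\,p(G_e)},\qquad \tilde B_s(\mathbf p)=\sum_{e:\,s\in L_e}\frac{\rho_e}{p(G_e)}. \tag{4}$$

Here $\tilde A_s$ need not be nondecreasing in $p_s$. However, $p_s\tilde A_s$ is, and this suffices at the cost of one integration.

**Theorem 5** *Theorems 3 and 4 remain true when $T_s$ is replaced by $\tilde A_s/\tilde B_s$ in Algorithm 1.*

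Appendix E contains the proof. For games between individuals, the bound obtained there reduces to that of Newman (2023).

## 5. Discussion and Conclusions

The descent of Algorithm 1 follows from two facts: for $c\ge0$, the function $x/(x+c)$ is nondecreasing, and $1/(x+c)$ is decreasing. Using them in place of the two surrogates is the new step of this paper. The remaining two steps are shortened forms of known arguments.

Like the original theorem, Theorem 3 concerns limit points and makes no claim of global optimality. Our descent argument also relies on changing one component at a time, as Algorithm 1 does. For simultaneous updates, majorization remains the natural tool.

## Appendix A. Proof of Theorem 1

Fix the other components, and write $l(x)$ and $T(x)$ for $l$ and $T_s$ as functions of the $s$th component $x>0$. The terms of $A_s$ have the form $\rho x/(x+c)$ and those of $B_s$ have the form $\rho/(x+c)$, with $c\ge0$. So $T$ is nondecreasing. By (3), $l'(x)$ has the sign of $x-T(x)$.

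Let $u=p_s$. If $l'(u)=0$, then $T(u)=u$. Otherwise $T(u)\ne u$, and

$$\begin{aligned}
u<x<T(u)&\ \Longrightarrow\ x<T(u)\le T(x)\ \Longrightarrow\ l'(x)<0,\\
T(u)<x<u&\ \Longrightarrow\ x>T(u)\ge T(x)\ \Longrightarrow\ l'(x)>0.
\end{aligned}$$

In either case $l(T(u))<l(u)$. ∎

## Appendix B. Proof of Lemma 2

By Theorem 1, $l(\mathbf p^t)\le l(\mathbf p^0)$. The terms of $l$ are nonnegative, so each obeys the same bound:

$$p^t(G_e)\le\exp\big(l(\mathbf p^0)/\rho_e\big)\,p^t(W_e)\qquad\text{for all } e,t.$$

Let $\mathbf p^*$ be a limit point and let $Z=\{j:p_j^*=0\}$. Passing to the limit shows that $W_e\subset Z$ implies $G_e\subset Z$. The set $Z$ is proper because $\sum_jp_j^*=1$, so by Assumption 1 it is empty. ∎

## Appendix C. Proof of Theorem 3

Choose a subsequence $\mathbf p^t\to\mathbf p^*$, $t\in K$, whose indices are all congruent modulo $k$. For $t\in K$ we then have $\mathbf p^{t+k}=F(\mathbf p^t)$, where $F:\Delta\to\Delta$ is one fixed continuous map, a sweep that updates each component once. By Lemma 2, $\mathbf p^*\in\Delta$. The whole sequence $l(\mathbf p^t)$ is nonincreasing, so it converges to $l(\mathbf p^*)$. Hence

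$$l(F(\mathbf p^*))=\lim_{t\in K}\,l(\mathbf p^{t+k})=l(\mathbf p^*).$$

No update increases $l$, so no update in the sweep from $\mathbf p^*$ decreases it. By Theorem 1, each of them in turn leaves $\mathbf p^*$ in place, and $\partial_s l(\mathbf p^*)=0$ for every $s$. ∎

## Appendix D. Proof of Theorem 4

We first show that two zeros $\mathbf p,\mathbf q\in\Delta$ of $\nabla l$ must coincide.

*Case 1.* Rescale $\mathbf q$ so that $\mathbf q\le\mathbf p$ and $Z=\{j:q_j=p_j\}$ is nonempty. The gradient at $\mathbf q$ is still zero. Each $A_s$ is now a constant, so (3) gives $B_s(\mathbf q)=B_s(\mathbf p)$ for $s\in Z$. Every term of $B_s(\mathbf q)$ is at least the corresponding term of $B_s(\mathbf p)$, so the terms are equal. Thus every $G_e$ that meets $Z$ lies in $Z$. By Assumption 1, $Z=\{1,\dots,k\}$, so the two normalized vectors are equal.

*Case 2.* Here $p(G_e)=q(G_e)=1$, so

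$$0=(\mathbf p-\mathbf q)^T\big(\nabla l(\mathbf p)-\nabla l(\mathbf q)\big)=\sum_e\rho_e\frac{\big(p(W_e)-q(W_e)\big)^2}{p(W_e)\,q(W_e)}.$$

Every singleton is some $W_e$, so $\mathbf p=\mathbf q$.

By Theorem 3, every run of the algorithm therefore has the same single limit point $\mathbf p^*$ and, being bounded, converges to it. A run started at any other $\mathbf p\in\Delta$ strictly decreases $l$ during its first sweep, so $l(\mathbf p)>l(\mathbf p^*)$. At a feasible point outside $\Delta$, Assumption 1 gives a result with $p(W_e)=0<p(G_e)$, so the likelihood is zero and $l=+\infty$. Hence $\mathbf p^*$ is the only global minimizer. ∎

## Appendix E. Proof of Theorem 5

Assumption 1, applied to $\{s\}$ and to its complement, shows that both sums in (4) are positive. The normalized update is thus a continuous map of $\Delta$ into itself. Appendices B–D use nothing else about the update except the conclusion of Theorem 1, so it remains to prove that conclusion.

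Write $l$, $\tilde A$, and $\tilde B$ as functions of the $s$th component $x$. Differentiating (1) gives

$$l'(x)=\tilde B(x)-\frac{x\tilde A(x)}{x^2}.$$

By (4), $\tilde B$ is strictly decreasing. Also $x\tilde A(x)$ is nondecreasing, since each of its terms is a positive constant times two factors of the form $x/(x+c)$.

Let $u=p_s$ and $v=\tilde A(u)/\tilde B(u)$, so that $v=u$ exactly when $l'(u)=0$. The two monotonicity properties show that $l'(x)$ is less than $\tilde B(u)-u\tilde A(u)/x^2$ for $x>u$, and greater for $x<u$. Hence, if $v\ne u$,

$$l(v)-l(u)<\int_u^v\left(\tilde B(u)-\frac{u\tilde A(u)}{x^2}\right)dx=(v-u)\left(\tilde B(u)-\frac{\tilde A(u)}{v}\right)=0.\qquad ∎$$
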